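# A short proof of minimality for the block-diagonal splittings of Burer, Kim and Kojima

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main theorem of Burer, Kim and Kojima on mixed SOCP-SDP relaxations of quadratically constrained quadratic programs. The theorem states that one pass of their algorithm through the diagonal blocks of a symmetric matrix produces a positive semidefinite matrix that is minimal among those with the same off-diagonal blocks. Our proof rests on one observation: once a block has been processed, every vector on that block extends to a null vector. The correctness of a single step and the minimality of the output then follow from one displayed line each. The proof is self-contained and covers every symmetric matrix, every partition into blocks, and every block-diagonal shift that makes the matrix positive semidefinite.

**Keywords** Nonconvex quadratic programming · Semidefinite order · Minimal element · Shorted operator · Difference of convex

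## 1 Introduction

Relaxations of nonconvex quadratically constrained quadratic programs (QCQPs) are often built by splitting each quadratic form into a convex part, which is kept, and a remainder, which is relaxed. The bound depends on the splitting, so one looks for splittings that no other dominates [3]. Burer, Kim and Kojima [4] require the remainder to be block diagonal, which leads to a mixture of second-order cone programming (SOCP) and semidefinite programming (SDP). Their main theorem [4, Theorem 1] shows that a minimal convex part can be found in one pass through the blocks, without solving an SDP.

Others have studied related extremal problems in the semidefinite order. The problem for a single block is solved by the classical shorted operator [1, 2, 7], and null spaces are known to detect the minimal upper bounds and maximal lower bounds of finitely many matrices [6, 10]. Sect. 2 explains what we take from this work.

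In this paper, we prove the theorem of [4] in full by a shorter route. The original proof shows that each step is optimal and then uses an exchange argument to show that no later step creates room for improvement in an earlier block. We record instead the null vectors that each step creates. Since the iterates decrease, these vectors can be tested against the final matrix, and they leave no room to subtract anything from its diagonal blocks.

Our contribution is limited to the proof and a small by-product (Corollary 1). The algorithm and the theorem are due to [4], and the facts about a single step are known in the language of shorted operators, although we prove them from scratch. As in [4], the blocks are disjoint and the arithmetic is exact.

### 1.1 Notation

Let $[n] := \{1,\dots,n\}$, and let $\mathbb{S}^n$ be the set of real symmetric $n\times n$ matrices. We write $A \succeq B$ or $B \preceq A$ when $A-B$ is positive semidefinite, and we put $A\bullet B := \operatorname{trace}(AB)$ for $A,B\in\mathbb{S}^n$. The symbols $I$, $O$ and $e_j$ denote the identity matrix, the zero matrix and the $j$-th unit vector. For $C\subseteq[n]$, the corresponding subvector and principal submatrix are $x_C$ and $M_{CC}$. The $i$-th row of $L$ is $L_{i\cdot}$.

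## 2 The problem and existing proofs

Fix a partition $\mathcal{C}=\{C_1,\dots,C_r\}$ of $[n]$. A symmetric matrix is *$\mathcal{C}$-block diagonal* if it vanishes outside the blocks $C_1\times C_1,\dots,C_r\times C_r$, and *$C_k$-block diagonal* if it vanishes outside the single block $C_k\times C_k$. For $A\in\mathbb{S}^n$, let

$$
\begin{aligned}
\mathcal{F}(A) &:= \{M\succeq O : A-M \text{ is } \mathcal{C}\text{-block diagonal}\},\\
\mathcal{F}_k(A) &:= \{M : O\preceq M\preceq A,\ A-M \text{ is } C_k\text{-block diagonal}\}.
\end{aligned}
$$

A member $B$ of a set $\mathcal{T}\subseteq\mathbb{S}^n$ is *minimal* if the only $M\in\mathcal{T}$ with $M\preceq B$ is $B$ itself. It is the *minimum* if $B\preceq M$ for all $M\in\mathcal{T}$.

The relaxation in [4] chooses $B\in\mathcal{F}(A)$ and replaces the form $x^TAx$ by

$$
(A-B)\bullet X+x^TBx \;=\; A\bullet X-B\bullet(X-xx^T), \qquad X\succeq xx^T.
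$$

Decreasing $B$ can only increase this expression and hence tighten the relaxation. The goal is therefore a minimal element of $\mathcal{F}(A)$, and [4] computes one by the following two algorithms.

---

**Algorithm 1** One step, on the block $C_k$

**Input:** $A\succeq O$ of rank $p$ and, if $p\ge1$, a factor $L\in\mathbb{R}^{n\times p}$ with $A=LL^T$.

1. If $p=0$ or $C_k=[n]$, return $B:=O$.
2. Let the columns of $V$ be an orthonormal basis of $S:=\operatorname{span}\{L_{i\cdot}^T : i\notin C_k\}$.
3. Return $B:=(LV)(LV)^T$ and its factor $LV$.

---

**Algorithm 2** One pass through the blocks

**Input:** $A\in\mathbb{S}^n$.

1. Take any $\mathcal{C}$-block diagonal $\Delta$ for which $B^0:=A+\Delta\succeq O$.
2. For $k=1,\dots,r$, obtain $B^k$ by applying Algorithm 1 to $B^{k-1}$ and $C_k$.
3. Return $B:=B^r$.

---

If $S=\{0\}$, then $V$ has no columns and Algorithm 1 returns $O$. Otherwise $LV$ has full column rank, because $L$ and $V$ do, so it can serve as the factor in the next call. Two statements are proved in [4]: Algorithm 1 returns the minimum of $\mathcal{F}_k(A)$ (Proposition 6 there), and Algorithm 2 returns a minimal element of $\mathcal{F}(A)$ (Theorem 1 there). We prove both.

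The first statement has a longer history. Krein [7], Anderson [1], and Anderson and Trapp [2] showed that, among the matrices $X$ with $O\preceq X\preceq A$ and range in a given subspace, there is a greatest one, the *shorted operator*. For the coordinate subspace of $C_k$, this is the matrix $A-B$ that Algorithm 1 removes. Corach, Maestripieri and Stojanoff [5, Proposition 4.2] express the shorted operator as $AQ$ for a suitable oblique projection $Q$. The vector $z$ in our Lemma 1 plays the role of their $Qx$, and our proof of Proposition 1 is essentially their argument written for vectors.

Testing extremality on null vectors is also an established idea. Stott [10] uses it for maximal lower bounds of two matrices, and Humeniuk et al. [6] use it to compute minimal upper bounds of finitely many. The dual principle, that only vectors in the range of a positive semidefinite matrix can be subtracted from it, underlies the decomposition of Lewenstein and Sanpera [8]. What we add is that Algorithm 1 supplies exactly the null vectors needed to test the output of Algorithm 2.

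## 3 A new proof

We begin with an example. The proof itself occupies Sects. 3.2 and 3.3 and uses none of the results cited above.

### 3.1 A simple case

Let $n=3$, let every block be a singleton, and let $A$ have ones off the diagonal. One run of Algorithm 2 is

$$
B^0=\begin{pmatrix}2&1&1\\1&2&1\\1&1&1\end{pmatrix},\qquad
B^1=\begin{pmatrix}1&1&1\\1&2&1\\1&1&1\end{pmatrix},\qquad
B^2=B^3=\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}.
$$

The first step creates the null vector $e_1-e_3$, and the second creates $e_2-e_3$. Suppose that a diagonal matrix $D\succeq O$ could still be subtracted, so that $D\preceq B^3\preceq B^2\preceq B^1$. Testing on the two null vectors gives $D_{11}+D_{33}\le0$ and $D_{22}+D_{33}\le0$. Hence $D=O$, and $B^3$ is minimal.

### 3.2 Null vectors from one step

The following lemma provides such vectors in general.

**Lemma 1** *Let $B$ be the output of Algorithm 1 for $A\succeq O$ and $C_k$. Then:*

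(i) *$B\in\mathcal{F}_k(A)$;*

(ii) *for every $x\in\mathbb{R}^n$, there is $z\in\mathbb{R}^n$ with $z_{C_k}=x_{C_k}$ and $Bz=0$.*

*Proof* If the algorithm stops in step 1, both claims are clear, with $z=x$. Otherwise, $P:=VV^T$ is the orthogonal projection onto $S$, and

$$
B=LPL^T\succeq O,\qquad A-B=(L-LP)(L-LP)^T\succeq O.
$$

The rows of $L$ indexed outside $C_k$ lie in $S$, so the same rows of $L-LP$ vanish. This proves (i).

By the definition of $S$, the vector $PL^Tx\in S$ equals $L^Ty$ for some $y$ with $y_{C_k}=0$. Put $z:=x-y$. Then $PL^Tz=PL^Tx-P^2L^Tx=0$, which proves (ii). □

The correctness of Algorithm 1 follows at once.

**Proposition 1** ([4, Proposition 6]) *For $A\succeq O$, the output $B$ of Algorithm 1 is the minimum of $\mathcal{F}_k(A)$.*

*Proof* We have $B\in\mathcal{F}_k(A)$ by Lemma 1(i). For any $M\in\mathcal{F}_k(A)$, the difference $M-B$ is $C_k$-block diagonal. So, for any $x$ and the corresponding $z$ of Lemma 1(ii),

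$$
x^T(M-B)x=z^T(M-B)z=z^TMz\ge0. \qquad\square
$$

### 3.3 Minimality after one pass

We now apply the same vectors to Algorithm 2.

**Theorem 1** ([4, Theorem 1]) *For every $A\in\mathbb{S}^n$, every partition $\mathcal{C}$ of $[n]$, and every $\mathcal{C}$-block diagonal $\Delta$ with $A+\Delta\succeq O$, the output $B$ of Algorithm 2 is a minimal element of $\mathcal{F}(A)$.*

*Proof* By Lemma 1(i), $B^0\succeq B^1\succeq\dots\succeq B^r=B\succeq O$. The shift and the steps change only diagonal blocks, so $B\in\mathcal{F}(A)$.

Let $M\in\mathcal{F}(A)$ satisfy $M\preceq B$, and put $D:=B-M$. Then $D$ is $\mathcal{C}$-block diagonal and $O\preceq D\preceq B\preceq B^k$ for all $k$. Given $j\in C_k$, Lemma 1(ii) provides a null vector $z$ of $B^k$ that agrees with $e_j$ on $C_k$. Since every block of $D$ is positive semidefinite,

$$
D_{jj}\;\le\;\sum_{l=1}^r z_{C_l}^TD_{C_lC_l}z_{C_l}\;=\;z^TDz\;\le\;z^TB^kz\;=\;0, \tag{1}
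$$

where $D_{jj}$ is the term $l=k$ of the sum. Thus the positive semidefinite matrix $D$ has zero diagonal, and so $D=O$. □

## 4 Comparisons

In this section, we compare the proof with the earlier one and then relate the output of Algorithm 2 to the SDP that it was designed to avoid.

### 4.1 The earlier proof

The proof in [4] has three main stages.

- It establishes an inequality for sums of contractions with orthogonal ranges [4, Lemma 1].
- It proves that Algorithm 1 returns the minimum by factoring the difference between $A$ and a competitor, deriving a range inclusion, factoring again through $L$, and applying that inequality [4, Proposition 6].
- It proves the theorem by two arguments by contradiction. The first moves a hypothetical improvement of $B^r$ in one block back to step $k$ through a telescoping sum. The second reduces a general improvement to an improvement in one block.

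Here the first stage is not needed, the second is the display in Proposition 1, and the third is (1). No competitor is factored, and no inverse or generalized inverse appears.

One could also shorten [4] by quoting the theory of shorted operators. That would replace the first two stages by a citation and leave the third. Our proof of Theorem 1 does not use the optimality of the individual steps at all. Proposition 1 is included only because [4] describes each step of Algorithm 2 as computing a minimum.

### 4.2 The SDP approach

As noted in [4, Sect. 3.4], minimizing $W\bullet M$ over $\mathcal{F}(A)$ for a positive definite $W$ also yields a minimal element. The null vectors show that the output of Algorithm 2 always solves a problem of this kind. The argument is the usual complementary slackness certificate, as used for minimum trace factor analysis in [9, Proposition 3.1].

**Corollary 1** *In the setting of Theorem 1, there is a $\mathcal{C}$-block diagonal $W\succeq I$, depending on the run, such that $B$ minimizes $W\bullet M$ over $M\in\mathcal{F}(A)$.*

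*Proof* For $j\in[n]$, let $z^j$ be the vector used in (1). Put $Y:=\sum_j z^j(z^j)^T$, and let $W$ be the $\mathcal{C}$-block diagonal part of $Y$. The terms with $j\in C_k$ contribute exactly $I$ to the $k$-th block, so $W\succeq I$. Also $Y\bullet B=0$, because $O\preceq B\preceq B^k$ for all $k$. For $M\in\mathcal{F}(A)$, the difference $M-B$ is $\mathcal{C}$-block diagonal, and therefore

$$
W\bullet(M-B)=Y\bullet(M-B)=Y\bullet M\ge0. \qquad\square
$$

## 5 Conclusions

One pass through the blocks suffices in the algorithm of Burer, Kim and Kojima because each step leaves behind null vectors that cover its block, and later steps only decrease the matrix. This paper has used that fact to prove both the optimality of each step and the minimality of the output.

Two matters lie outside our results. First, the weight $W$ in Corollary 1 is known only after the run, and it would be useful to steer it through the shift and the order of the blocks. Second, [4] suggests allowing the blocks to overlap. Lemma 1 and Proposition 1 hold for any subset $C_k$ of $[n]$, so in such an extension only the blockwise estimate in (1) would need to be replaced.
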